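# Instance-optimal covariance matrix estimation for stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order of the minimax operator norm risk for estimating the covariance matrix of a stationary process from one realization. The result holds for every class of autocovariance sequences that is closed under shrinking entries and moving them to smaller lags, so it covers decay, sparsity and all their combinations. The risk is an explicit functional of the autocovariances, and one estimator attains it over all such classes at once, with no logarithmic loss. The process may be nonlinear with only $p>4$ moments, provided the rate is not slower than a certain power of $1/\log T$. We also show that no choice of threshold improves the rate obtained by Xiao and Wu for the thresholded sample covariance matrix, which answers a question of theirs. The main tool is a maximal inequality for quadratic forms that needs only summable physical dependence measures.

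## 1. Introduction

In 1948 Bartlett proposed to stabilize the periodogram by discarding the sample autocovariances beyond a given lag. Almost half a century later, Donoho and Johnstone (1994) showed how much can be gained by discarding coefficients according to their size instead of their position. The two principles compete in the estimation of the covariance matrix
$$\Sigma_T=(\gamma_{s-t})_{1\le s,t\le T},\qquad \gamma_k=\mathbb E X_0X_k,$$
of a centered stationary process observed at times $1,\dots,T$. This matrix is needed for linear prediction and for best linear unbiased estimation, and the relevant loss is the operator norm $\lambda(\cdot)$.

Banded and tapered estimates were studied by Wu and Pourahmadi (2009) and McMurry and Politis (2010). For processes whose dependence beyond lag $m$ is $O(m^{-\alpha})$, Xiao and Wu (2012) obtained the rates
$$(\log T/T)^{\alpha/(2\alpha+1)}\ \text{ for banding},\qquad (\log T/T)^{\alpha/(2\alpha+2)}\ \text{ for thresholding}.\tag{1}$$
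Their simulations favored thresholding for sparse autocovariances and moderate $T$. They noted that their theory does not capture this advantage, and asked whether the second rate can be improved.

Later work has mostly concerned decay and smoothness. Cai, Ren and Zhou (2013) found the Gaussian minimax rates for polynomially decaying autocovariances and for Hölder spectral densities; see also Klockmann and Krivobokova (2024). Huang, Ing and Tsay (2026) attained these rates with a data-driven band, under a concentration assumption of Hanson–Wright type. On the sparse side, Kabanava and Rauhut (2017) treated a pattern of lags given in advance, and Bettache, Butucea and Sorba (2021) studied testing and support recovery. To our knowledge, the minimax rate has not been determined for sparse classes with unknown lags.

We show that a single quantity governs decay and sparsity together. For $\gamma=(\gamma_1,\dots,\gamma_{T-1})$ let
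$$\Phi_T(\gamma)=\min_{B\in\{1,2,\dots\}}\Bigg\{\sqrt{\frac{B\log(eB)}T}+\sum_{B\le k<T}\min\bigg(|\gamma_k|,\sqrt{\frac{\log(ek/B)}T}\bigg)\Bigg\}.\tag{2}$$
We construct one estimator whose error at each process is at most a constant times $\Phi_T(\gamma)$. Conversely, no estimator does better, even if it is told that the true autocovariances are dominated by $\gamma$ in size and in lag. The optimal rule keeps every lag inside a band and thresholds the lags outside it, at a level that grows with the lag.

Several ingredients come from earlier work.

- Thresholds that grow like the square root of the resolution level are due to Delyon and Juditsky (1996). The band is selected by the method of Goldenshluger and Lepski (2011).
- The value of a spectral density at one frequency is a linear functional of $\gamma$. Such functionals of sparse Gaussian means were studied by Cai and Low (2004), Collier, Comminges and Tsybakov (2017) and Collier et al. (2018). Our lower bound develops the second moment argument used there.
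- The moment inequalities rest on the interpolation of Ivanisvili, van Handel and Volberg (2020), and on self-normalized martingale bounds of de la Peña, Klass and Lai (2004) and Delyon (2009).

Section 2 states the main result. The upper and lower bounds are proved in Sections 3 and 4. Section 5 treats the thresholded estimator in (1). Moment inequalities are given in Section 6 and applied to quadratic forms in Section 7. Section 8 concludes.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, $\mathbb E_0X=X-\mathbb EX$ and $\mathbf X=(X_1,\dots,X_T)^\top$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and "ave" denotes an arithmetic mean. Throughout, $T\ge64$ and $N=\lfloor T/5\rfloor$. The positive constants $c,C$ may change from line to line and never depend on $T$. We write $a\asymp b$ if $c\le a/b\le C$.

## 2. Exact order of the minimax risk

Let $X_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. $\varepsilon_t$ and $\mathbb EX_t=0$, and let $\mathcal F^t=\sigma(\varepsilon_s:s\le t)$. Let $X_t^{(i)}$ be $X_t$ with $\varepsilon_i$ replaced by an independent copy $\varepsilon_i'$. The physical dependence measures of Wu (2005) are
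$$\delta_p(a)=\|X_a-X_a^{(0)}\|_p,\qquad \Theta_p=\sum_{a\ge0}\delta_p(a).$$
We use the following standard facts [Wu (2005); Xiao and Wu (2012), Section 6].

- $X_t=\sum_{a\ge0}[\mathbb E(X_t|\mathcal F^{t-a})-\mathbb E(X_t|\mathcal F^{t-a-1})]$, and the $a$th term has $\mathcal L^p$ norm at most $\delta_p(a)$. Hence $\|X_0\|_p\le\Theta_p$ and $\lambda(\Sigma_T)\le\sum_{k\in\mathbb Z}|\gamma_k|\le\Theta_2^2$.
- The process $\mathbb E(X_t|\varepsilon_{t-m},\dots,\varepsilon_t)$ has dependence measures at most $\delta_p(a)$. Its squared $\mathcal L^2$ distance from $X_t$ is at most $\sum_{a>m}\delta_2(a)^2$.

Fix $p>4$ and $K\ge1$. Let $\mathcal C$ be the class of such processes, which may depend on $T$, satisfying
$$\Theta_p\le K,\qquad \sum_{a>N}\delta_2(a)^2\le K^2/T.\tag{3}$$
Let $\mathcal C^{\rm lin}$ be the subclass of linear processes $X_t=\sum_{a\ge0} c_a\varepsilon_{t-a}$ with centered innovations.

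The second condition in (3) does not restrict lags up to $T/5$. It holds, for a suitable $K$, if $\delta_2(a)=O(1/a)$ or if $\sum_{a\ge m}\delta_2(a)=O(m^{-1/2})$. Some condition of this kind is needed. Samples from the Gaussian processes $\varepsilon_t\pm\varepsilon_{t-T+1}$ differ only in the correlation of $X_1$ and $X_T$, yet their covariance matrices are at distance 2.

For $\gamma,\gamma'\in\mathbb R^{T-1}$, write $\gamma'\preceq\gamma$ if there is an injection $\pi$ of the support of $\gamma'$ into $\{1,\dots,T-1\}$ with
$$\pi(k)\ge k\quad\text{and}\quad|\gamma_k'|\le|\gamma_{\pi(k)}|.$$
A nonempty set $\Gamma\subset\mathbb R^{T-1}$ is *monotone* if $\gamma'\preceq\gamma\in\Gamma$ implies $\gamma'\in\Gamma$. Put $\Phi_T(\Gamma)=\sup_{\gamma\in\Gamma}\Phi_T(\gamma)$. Let $\mathcal C(\Gamma)$ and $\mathcal C^{\rm lin}(\Gamma)$ be the subclasses on which $(\gamma_1,\dots,\gamma_{T-1})\in\Gamma$.

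The minimax risk $\mathcal R_\eta(\mathcal Q)$ of a class $\mathcal Q$ is the infimum of those $r$ for which some estimator satisfies $P[\lambda(\hat\Sigma-\Sigma_T)>r]\le\eta$ throughout $\mathcal Q$.

**Theorem 1.** *Let $p>4$, $0<\eta\le0.01$ and $K\ge2\sqrt2\,\|\mathcal N(0,1)\|_p$. For every monotone $\Gamma$,*
$$\mathcal R_\eta(\mathcal C^{\rm lin}(\Gamma))\asymp\Phi_T(\Gamma)\wedge1.$$
*If $\Phi_T(\Gamma)\le(\log T)^{-2/(p-4)}$, then also*
$$\mathcal R_\eta(\mathcal C(\Gamma))\asymp\Phi_T(\Gamma).$$
*The constants depend only on $p,K,\eta$. In each case the upper bound is attained by an estimator that does not depend on $\Gamma$.*

Theorem 1 follows from Theorems 3 and 4 below, which are statements about individual sequences $\gamma$.

**Corollary 2.** *(i) Let $0<q\le1$, $\alpha>0$ and $\Gamma=\{\gamma:\sum_{k\ge m}|\gamma_k|^q\le m^{-\alpha}\text{ for all }m\ge1\}$. As $T\to\infty$, both risks in Theorem 1 are of the order*
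$$T^{-1/2}\big[T^{q/2}(\log T)^\alpha\big]^{1/(2\alpha+1)}.$$

*(ii) Let $1\le s\le n<T$, and let $\Gamma$ consist of the sequences with at most $s$ nonzero entries, all at lags up to $n$. Then*
$$\Phi_T(\Gamma)\asymp s\sqrt{T^{-1}\log\big(1+n\log(en)/s^2\big)}.$$
*In particular, for $n=N$, the risk $\mathcal R_\eta(\mathcal C^{\rm lin}(\Gamma))$ tends to zero if and only if $s=o\big(\sqrt{T/\log\log T}\big)$.*

*Proof.* (i) By $\min(x,y)\le x^qy^{1-q}$ and a dyadic decomposition, the sum in (2) is at most $CB^{-\alpha}T^{-(1-q)/2}$. The choice $B=B_*\asymp(T^q/\log T)^{1/(2\alpha+1)}$ gives the upper bound. The class contains a sequence with $\lfloor c\sqrt{B_*\log T}\rfloor$ entries equal to $T^{-1/2}$ in $[B_*,2B_*]$. Considering $B\le B_*$ and $B>B_*$ in (2) gives the lower bound.

(ii) Let $y=n\log(en)/s^2$. For the upper bound take $B=n+1$ if $y\le1$, and $B=\lceil s^2/\log(en)\rceil$ otherwise. For the lower bound put $\lceil s/2\rceil$ entries equal to 1 in $[n/2,n]$. If $B>n/2$, the first term of (2) suffices. If $x=n/B\ge2$, then $B\log(eB)\ge s^2y/x^2$, so the expression in braces is at least
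$$sT^{-1/2}\Big[\sqrt y/x+\tfrac12\sqrt{\log(ex/2)}\Big]\ge csT^{-1/2}\sqrt{\log(1+y)}.$$
The last inequality follows by comparing $x$ with $y^{1/4}$. Finally, with $z=T/s^2$, we have $z^{-1}\log(1+z\log T)\to0$ exactly when $z/\log\log T\to\infty$. ∎

**Remark 1.** For $q=1$, part (i) is the banding rate in (1). For $q<1$, the usual bias–variance bounds for banding and for thresholding have $2\alpha+q$ and $\alpha+1$, respectively, in place of $2\alpha+1$ in the power of $T$. Both are polynomially slower than the minimax rate. The expression in (ii) also occurs in Collier et al. (2018), where the inner factor $\log n$ is the price of not knowing $s$. Here it is present even when $s$ is known.

**Remark 2.** Simultaneous optimality cannot be extended to smoothness classes, which are not monotone. Let $s=\lfloor T^{1/8}\rfloor$, $n=\lfloor(sT/\log T)^{1/3}\rfloor$ and $\rho=c\sqrt{n/T}$. Draw $L_1,\dots,L_s$ independently and uniformly from the integers in $(n,2n]$, and put $u(x)=(2\rho/s)\sum_i\cos L_ix$.

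By Hoeffding's inequality on a grid, some realization has $\max|u-\mathbb Eu|\le C\rho\sqrt{\log T/s}$. By Bernstein's inequality for derivatives, $u-\mathbb Eu$ is then 1-Lipschitz if $c$ is small. The covariance matrices with symbols $1+u$ and $1+u-\mathbb Eu$ differ by at least $\rho$ in operator norm and by at most $2c$ in Frobenius norm. The corresponding Gaussian laws therefore have Kullback–Leibler divergence $O(c^2)$.

So every estimator errs by order $T^{-5/16}(\log T)^{-1/6}$ on either an $s$-sparse or a Lipschitz spectrum. This exceeds by a power of $T$ both the sparse rate in (ii) and the Lipschitz rate $(\log T/T)^{1/3}$ of Cai, Ren and Zhou (2013).

## 3. Adaptive covariance matrix estimates

We select lags on one part of the sample and estimate on another. For $0\le k\le N$ let
$$\check\gamma_k=\frac1N\sum_{t=1}^NX_tX_{t+k},\qquad\hat\gamma_k=\frac1N\sum_{t=3N+1}^{4N}X_tX_{t+k}.$$
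Let $\mathcal J_j=\{k:2^{j-1}\le k<2^j\}$ and $I_j=\mathcal J_j\cap[1,N]$. Let $J$ be the least integer with $2^J>N$. Given $\tau\ge1$, define the increasing sets
$$S_b=\bigcup_{j\le b}I_j\ \cup\bigcup_{b<j\le J}\Big\{k\in I_j:|\check\gamma_k|>2\tau\sqrt{(j-b)/T}\Big\},\qquad0\le b\le J.$$
Let $\hat\Sigma_b$ be the symmetric Toeplitz matrix with entries $\hat\gamma_k$ at lags $k\in S_b\cup\{0\}$ and zeros elsewhere.

Put $\nu=1-4/p$ for the class $\mathcal C$, and $\nu=1$ for $\mathcal C^{\rm lin}$. With $s_{b,j}=|S_b\cap I_j|$, let
$$\Lambda_j=1+j(2^j/T)^\nu,\qquad r_b=T^{-1/2}\Big[1+\sum_{j=1}^J\sqrt j\,\min\big(s_{b,j},\sqrt{\Lambda_js_{b,j}}\big)\Big].\tag{4}$$
Let $\hat b$ be the smallest minimizer of
$$\mathrm{crit}(b)=\max_{b'\ge b}\big[\lambda(\hat\Sigma_{b'}-\hat\Sigma_b)-2\tau r_{b'}\big]_++2\tau r_b.$$
The estimator is $\tilde\Sigma_T=\hat\Sigma_{\hat b}$, replaced by zero if its norm exceeds $2K^2$. Since $\lambda(\Sigma_T)\le K^2$, this replacement does not increase the error, and it keeps the error at most $3K^2$.

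**Theorem 3.** *Let $p>4$, $K\ge1$ and $0<\eta<1$. There are $\tau$ and $C$, depending only on $p,K,\eta$, such that for every process in $\mathcal C$ (with $\nu=1-4/p$) or in $\mathcal C^{\rm lin}$ (with $\nu=1$),*
$$P\Big[\lambda(\tilde\Sigma_T-\Sigma_T)\le C\,\Phi_T(\gamma)\big\{1+\Phi_T(\gamma)^{2\nu}(\log T)^{1-\nu}\big\}^{1/2}\Big]\ge1-\eta.$$

The expression in braces is at most 2 if $\nu=1$ and $\Phi_T(\gamma)\le1$, or if $\nu=1-4/p$ and $\Phi_T(\gamma)\le(\log T)^{-2/(p-4)}$. Together with the bound $3K^2$, this gives the upper bounds of Theorem 1.

We shall use the dyadic form of (2). Rounding $B$ up to a power of two shows that, with absolute constants,
$$\Phi_T(\gamma)\asymp\min_{b\ge0}(\rho_b+\phi_b),\tag{5}$$
where
$$\rho_b=\sqrt{\frac{(b+1)2^b}T},\qquad\phi_b=\sum_{j>b}\ \sum_{k\in\mathcal J_j,\,k<T}\min\Big(|\gamma_k|,\sqrt{\frac{j-b}T}\Big).$$

For $2^J\le T$, call $(\mathcal A_j)_{1\le j\le J}$ an *admissible family* if each $\mathcal A_j$ is a nonempty set of at most $20^j$ symmetric $T\times T$ matrices $A$, whose rows have Euclidean norm at most 1, and for which $A_{st}=0$ when $|s-t|\ge2^j$.

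*Proof of Theorem 3.* Below, "bounded in probability" means uniformly in $T$ and in the process. Let $\tilde X_t=\mathbb E(X_t|\varepsilon_{t-N},\dots,\varepsilon_t)$ and $\mathbf e=\mathbf X-\tilde{\mathbf X}$. By (3), $\mathbb E|\mathbf e|^2\le K^2$. For $k>N$ the variable $\tilde X_k$ is independent of $X_0$, so
$$|\gamma_k|=|\mathbb EX_0(X_k-\tilde X_k)|\le K^2T^{-1/2},\qquad k>N.\tag{6}$$

*Step 1: the stochastic error.* Let $\Sigma_{(b)}$ be $\hat\Sigma_b$ with $\gamma_k$ in place of $\hat\gamma_k$. We claim that for large $\tau$, with probability at least $1-\eta/3$,
$$\lambda(\hat\Sigma_b-\Sigma_{(b)})\le\tau r_b\qquad\text{for all }0\le b\le J.\tag{7}$$
The norm of a Toeplitz matrix is at most the maximum modulus of its symbol. So the left side is at most $|\hat\gamma_0-\gamma_0|+2\sum_jE_{b,j}$, where
$$E_{b,j}=\max_\theta\Big|\sum_{k\in S_b\cap I_j}(\hat\gamma_k-\gamma_k)\cos k\theta\Big|.$$
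By Theorem 8(a), both $\sqrt T|\hat\gamma_0-\gamma_0|$ and $\max_j\max_{k\in I_j}\sqrt{T/j}\,|\hat\gamma_k-\gamma_k|$ have bounded expectations. This accounts for the term 1 and for the first entry of the minimum in (4).

For the second entry, Bernstein's inequality for derivatives shows that $E_{b,j}$ is at most twice the maximum over $\theta=\pi l/2^{j+2}$, $0\le l\le2^{j+2}$. For such $\theta$ and for $s_{b,j}>0$, write
$$Ns_{b,j}^{-1/2}\sum_{k\in S_b\cap I_j}\hat\gamma_k\cos k\theta=\mathbf X^\top A\mathbf X$$
with $A$ symmetric. There are at most $j+1$ distinct sets $S_b\cap I_j$, so these matrices form an admissible family.

The family is $\mathcal F^{2N}$-measurable. Its matrices are supported on $(3N,5N]^2$, and $(\tilde X_t)_{t>3N}$ is independent of $\mathcal F^{2N}$. We may therefore apply Theorem 8(b), and Lemma 7 with $V_t=1$, to $\tilde X/K$ conditionally on $\mathcal F^{2N}$. With $\tilde m(A)$ denoting the mean of $\tilde{\mathbf X}^\top A\tilde{\mathbf X}$ for fixed $A$, the variables
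$$\max_j\max_{A\in\mathcal A_j}\frac{|\tilde{\mathbf X}^\top A\tilde{\mathbf X}-\tilde m(A)|}{\sqrt{Tj\Lambda_j}}\qquad\text{and}\qquad\max_j\max_{A\in\mathcal A_j}\frac{|A\tilde{\mathbf X}|}{\sqrt{T\Lambda_j}}$$
have expectations bounded independently of $\tau$.

Since $\lambda(A)\le\sqrt T$,
$$|\mathbf X^\top A\mathbf X-\tilde{\mathbf X}^\top A\tilde{\mathbf X}|\le2|\mathbf e|\,|A\tilde{\mathbf X}|+\sqrt T|\mathbf e|^2.$$
For fixed $A$ we have $\mathbb E|A\tilde{\mathbf X}|^2\le K^2T$, so the means of the two forms differ by at most $3K^2\sqrt T$. It follows that the maximum of $E_{b,j}/\sqrt{j\Lambda_js_{b,j}/T}$ over all $b,j$ with $s_{b,j}>0$ is bounded in probability, independently of $\tau$. This proves (7).

*Step 2: an oracle inequality.* Let $\beta_b=2\sum_{1\le k<T,\,k\notin S_b}|\gamma_k|$, and assume (7). For $b'\ge b$ we have $S_b\subset S_{b'}$ and $r_b\le r_{b'}$, so $\lambda(\hat\Sigma_{b'}-\hat\Sigma_b)\le2\tau r_{b'}+\beta_b$. Thus $\mathrm{crit}(b)\le\beta_b+2\tau r_b$. Whichever of $b$ and $\hat b$ is larger,
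$$\lambda(\hat\Sigma_{\hat b}-\hat\Sigma_b)\le\mathrm{crit}(\hat b)+\mathrm{crit}(b)\le2\,\mathrm{crit}(b).$$
Hence
$$\lambda(\tilde\Sigma_T-\Sigma_T)\le\min_{0\le b\le J}(3\beta_b+5\tau r_b).\tag{8}$$

*Step 3: the bias.* For $b\ge J$ we have $\rho_b\ge c$, and so $\rho_{J-1}+\phi_{J-1}\le\rho_b+K^2\le C\rho_b$. By (5) we can fix a nonrandom $b<J$ with $\rho_b+\phi_b\le C\Phi_T(\gamma)$.

Let $z_k=\sqrt T(\check\gamma_k-\gamma_k)$. If $k\in I_j\setminus S_b$, then $j>b$ and
$$|\gamma_k|\le T^{-1/2}\big(2\tau\sqrt{j-b}+|z_k|\big).$$
Theorem 8(a) gives $\mathbb E|z_k|\le C$. Using (6) for the lags $k>N\ge2^b$, we get $\mathbb E\beta_b\le C\tau\phi_b$. So $\beta_b\le C\tau\phi_b/\eta$ with probability at least $1-\eta/3$.

*Step 4: the penalty.* By Theorem 8(a), the variable
$$\zeta=\max_{1\le i\le J-b}i^{-1/2}\big(\operatorname{ave}_{k\in I_{b+i}}|z_k|^{2i}\big)^{1/(2i)}$$
has bounded expectation. For large $\tau$ we have $\zeta\le\tau/8$ with probability at least $1-\eta/3$. We work on this event.

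For $j=b+i$, let $f_j$ count the $k\in I_j$ with $|z_k|>\tau\sqrt i$, and let $g_j$ count those with $|\gamma_k|>\tau\sqrt{i/T}$. Then
$$s_{b,j}\le f_j+g_j,\qquad f_j\le2^j8^{-2i}=2^b32^{-i},\qquad\sum_{j>b}g_j\sqrt{j-b}\le\sqrt T\phi_b.$$
The function $s\mapsto\min(s,\sqrt{\Lambda_js})$ is increasing and subadditive, so $f_j$ and $g_j$ can be treated separately.

Put $\Lambda=1+(b+1)(2^b/T)^\nu$. We have $\Lambda_j\le\Lambda$ for $j\le b$. For $j=b+i$ we have $j\le i(b+1)$ and $\Lambda_j\le i2^i\Lambda$. Therefore
$$1+\sum_{j\le b}\sqrt{j\Lambda_j2^j}+\sum_{j>b}\sqrt{j\Lambda_jf_j}\le C\sqrt{\Lambda T}\,\rho_b.$$

For $j>2b$ we use $\sqrt j\,g_j\le\sqrt{2(j-b)}\,g_j$. For $b<j\le2b$ we use $\sqrt{j\Lambda_jg_j}\le g_j+j(j+1)$. These terms sum to at most $C\sqrt T\phi_b+Cb^3$, and $b^3\le C\sqrt T\rho_b$. Thus
$$r_b\le C(\sqrt\Lambda\,\rho_b+\phi_b).$$
Since $\Lambda=1+(b+1)^{1-\nu}\rho_b^{2\nu}$, the theorem follows from (8). ∎

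**Remark 3.** Inequality (8) gives more when the nonzero autocovariances are large. Suppose there are $s\ge1$ of them at positive lags, all at lags up to $N$ and exceeding $3\tau\sqrt{J/T}$ in modulus. In Step 4 with $b=0$, all $f_j$ vanish, so $S_0$ is exactly the support. The error is then at most $C\sqrt{s/T}\log T$, which grows like $\sqrt s$ instead of $s$.

**Remark 4.** Adding $\max\{0,-\lambda_{\min}(\tilde\Sigma_T)\}$ to the diagonal makes the estimate nonnegative definite and at most doubles its error. If $\lambda_{\min}(\Sigma_T)$ is bounded away from zero and the bound of Theorem 3 tends to zero, then $\tilde\Sigma_T^{-1}$ estimates $\Sigma_T^{-1}$ at the same rate.

## 4. Lower bounds

For $\gamma\in\mathbb R^{T-1}$, let $\mathcal G(\gamma)$ consist of the centered stationary Gaussian processes whose autocovariances satisfy
$$1\le\gamma_0'\le2,\qquad\gamma'\preceq\gamma,\qquad\gamma_k'=0\ \text{ for }k>N,\qquad\sum_{k\ge1}|\gamma_k'|\le1/4.$$

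These processes belong to $\mathcal C^{\rm lin}$ when $K$ is as in Theorem 1. Indeed, the symbol is $\gamma_0'(1+u)$, where the Fourier coefficients of $u$ have $\ell^1$ norm at most $1/2$. Those of $\log(1+u)$ have $\ell^1$ norm at most $\log2$, so those of the outer factor of the symbol have $\ell^1$ norm at most 2. By the Fejér–Riesz theorem, this factor is a polynomial of degree at most $N$. The lower bounds of Theorem 1 therefore follow from the next result.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that for every $\gamma\in\mathbb R^{T-1}$ and every estimator $\hat\Sigma$, some process in $\mathcal G(\gamma)$ satisfies*
$$P\big[\lambda(\hat\Sigma-\Sigma_T)>c_0(\Phi_T(\gamma)\wedge1)\big]>0.01.$$

*Proof.* We may take $\hat\Sigma$ symmetric. Let $P_A=\mathcal N(0,\mathrm{Id}+A)$. For symmetric $A,A'$ of norm at most $1/4$, Gaussian integration gives
$$\int\frac{dP_A}{dP_0}\frac{dP_{A'}}{dP_0}\,dP_0=\det(\mathrm{Id}-AA')^{-1/2}\le\exp\Big\{\tfrac12\operatorname{tr}AA'+(\operatorname{tr}A^4\operatorname{tr}A'^4)^{1/2}\Big\}.\tag{9}$$
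The inequality follows by expanding the logarithm, since $|\operatorname{tr}(AA')^m|\le16^{2-m}\operatorname{tr}(A^2A'^2)$ for $m\ge2$.

Suppose first that $\phi_5\le\rho_5$, so that $\Phi_T(\gamma)\le CT^{-1/2}$. For $A=A'=T^{-1/2}\mathrm{Id}$ the integral (9) is less than 2. Thus $P_A(E)^2\le2P_0(E)$ for every event $E$. No estimator can be within $T^{-1/2}/3$ of the truth with probability $0.99$ under both laws, which proves the claim in this case.

Otherwise let $b\ge5$ be the largest integer with $\phi_b>\rho_b$. Then $2^b<T$, and (5) applied at $b+1$ gives $\Phi_T(\gamma)\le C\rho_b$.

*Step 1: the prior.* At least half of $\phi_b$ comes from the blocks $b<j\le2b$ (the near case) or from the blocks $j>2b$ (the far case). Put $\kappa=1$ in the near case and $\kappa=2^{-b/2}$ in the far case. In each block of the chosen range keep the $2^{j-6}$ largest terms, or all terms if there are fewer. The kept terms total at least $\rho_b/64$.

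Let $c\in(0,1/2]$ be fixed later. Scaling down the positive kept terms, we obtain numbers $a_k$ with
$$0<a_k\le c\min\Big(|\gamma_k|,\sqrt{(j-b)/T}\Big)\ \ (k\in\mathcal J_j),\qquad\sum_ka_k=\rho:=c(\rho_b\wedge1)/64.$$
To each such $k\in\mathcal J_j$ assign a set of $m_k=\lceil2^{j-6}a_k/\rho\rceil$ lags in $\mathcal J_{j-4}$. These sets can be chosen disjoint, because $\sum_{k\in\mathcal J_j}m_k\le2^{j-5}=|\mathcal J_{j-4}|$.

Let $L_k$ be uniform on the set assigned to $k$, let $\theta$ be uniform on $[0,2\pi]$, and let all these variables be independent. Define
$$\gamma_0'=1,\qquad\gamma'_{L_k}=a_k\cos(L_k\theta),$$
with all other autocovariances zero. Since $L_k\le k/8\le N$, this gives a member of $\mathcal G(\gamma)$. Denote its covariance matrix by $\mathrm{Id}+A_{L,\theta}$.

*Step 2: the second moment.* For $k\in\mathcal J_{b+i}$ we have $e^{Ta_k^2}\le2^{i/2}$, $a_k/m_k\le64\rho2^{-b-i}$ and $2^{-i/2}\le\kappa$. Hence
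$$T\sum_k\frac{a_k^2e^{Ta_k^2}}{m_k}\le64T\rho^22^{-b}\kappa\le c^2(b+1)\kappa.\tag{10}$$
Suppose the largest $a_k$ has $k\in\mathcal J_{b+i}$. Then $T>2^{b+i-1}$, so $\rho^2\le2(b+1)2^{-i}$, and
$$T\Big(\sum_ka_k^2\Big)^2\le\rho^2c^2i\le Cc^2(b+1)\kappa.\tag{11}$$

Let $v_L(x)=2\sum_ka_k\cos L_kx$, and let $dx$ denote normalized measure on the circle. The Fourier coefficients of $v_L$ dominate the entries of $A_{L,\theta}$ in modulus, so $\operatorname{tr}A_{L,\theta}^4\le T\int v_L^4\,dx$. Moreover,
$$|\mathbb Ev_L|\le1,\qquad\int(\mathbb Ev_L)^2dx=2\sum_k\frac{a_k^2}{m_k},\qquad\mathbb E(v_L-\mathbb Ev_L)^4\le C\Big(\sum_ka_k^2\Big)^2,$$
the last by independence. By (10), (11) and Markov's inequality, the event
$$G=\Big\{T\int v_L^4\,dx\le Cc^2(b+1)\kappa\Big\}$$
has probability at least $0.99$ for a suitable absolute $C$.

Put $\ell_\theta=\mathbb E_L[\mathbf 1_G\,dP_{A_{L,\theta}}/dP_0]$. If $L'$ is an independent copy of $L$, disjointness of the assigned sets gives
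$$\tfrac12\operatorname{tr}A_{L,\theta}A_{L',\theta}\le T\sum_ka_k^2\mathbf 1\{L_k=L_k'\}.$$
By (9) and (10), for every $\theta$,
$$\int\ell_\theta^2\,dP_0\le e^{Cc^2(b+1)\kappa}\prod_k\Big(1+\frac{e^{Ta_k^2}-1}{m_k}\Big)\le D:=\exp\{C_1c^2(b+1)\kappa\},\tag{12}$$
where $C_1$ is absolute.

*Step 3: an accurate estimator locates $\theta$.* Suppose that the error of $\hat\Sigma$ is at most $\rho/8$ with probability at least $0.99$ throughout $\mathcal G(\gamma)$. Let $w(x)=T^{-1/2}(e^{\sqrt{-1}\,tx})_{t\le T}$, and define
$$\hat U(x)=w(x)^*(\hat\Sigma-\mathrm{Id})w(x),\qquad U(x)=w(x)^*A_{L,\theta}w(x)=2\sum_{l\ge1}(1-l/T)\gamma_l'\cos lx.$$
Put $\omega=128\rho^{-2}\sum_ka_k^2$. Let $E$ be the event that the set $\{x:\hat U(x)\ge\rho/4\}$ contains $\theta$ and has measure at most $\omega$.

The variable $2\sum_ka_k\cos^2(L_k\theta)$ lies in $[0,2\rho]$ and has mean $\rho$. It is therefore at least $\rho/2$ with probability at least $1/3$, and in that case $U(\theta)\ge7\rho/16$. By Parseval's identity, the set $\{U\ge\rho/8\}$ has measure at most $\omega$. Since $|\hat U-U|$ is bounded by the error of $\hat\Sigma$, the event $E\cap G$ has probability at least $1/3-0.02>0.3$ under the joint law of $(L,\theta,\mathbf X)$.

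Now let $\mathbf X\sim P_0$ be independent of $\theta$. Then $E$ has probability at most $\omega$ by independence. It also has probability at most $0.01$, because white noise belongs to $\mathcal G(\gamma)$. The Cauchy–Schwarz inequality and (12) yield
$$0.09\le D\min(0.01,\omega).\tag{13}$$

In the near case, $\max_ka_k\le c\sqrt{b/T}$ and $2^b<T$ give
$$\omega\le128\max_ka_k/\rho\le C_2\sqrt b\,2^{-b/2},$$
with $C_2$ independent of $c$. Take $c$ so small that $D\le2^{b/4}$ for all $b\ge5$. Then (13) fails in the near case for all $b$ beyond an absolute constant $b_0$. Decrease $c$ further so that $D\le2$ in the near case with $b\le b_0$, and in the far case for all $b$. Then (13) fails in every case. Since $\rho/8\ge c_0(\Phi_T(\gamma)\wedge1)$ for an absolute $c_0$, the proof is complete. ∎

## 5. Thresholding at a single level

Let $\bar\gamma_k=T^{-1}\sum_{t=1}^{T-|k|}X_tX_{t+|k|}$. Let $\hat\Gamma_{T,a}$ be the Toeplitz matrix with diagonal $\bar\gamma_0$ and other entries $\bar\gamma_k\mathbf 1\{|\bar\gamma_k|\ge a\}$. Consider the process
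$$X_t=\sum_{i\ge0}(i+1)^{-1-\alpha}\varepsilon_{t-i},\qquad\varepsilon_t\sim\mathcal N(0,1),\quad\alpha>0.\tag{14}$$
It satisfies the hypotheses of Theorem 5 of Xiao and Wu (2012), with this $\alpha$ and all large $p$. The next result shows that their rate is exact, even if the threshold is chosen with knowledge of $\Sigma_T$.

**Theorem 5.** *For the process (14) there is a constant $c>0$ such that*
$$\lim_{T\to\infty}P\Big[\inf_{a\ge0}\lambda(\hat\Gamma_{T,a}-\Sigma_T)\ge c(\log T/T)^{\alpha/(2\alpha+2)}\Big]=1.$$

*Proof.* Note that $\gamma_k\asymp(|k|+1)^{-1-\alpha}$. Let $a_1=c_1\sqrt{\log T/T}$, with $c_1$ chosen below.

*Thresholds $a\ge a_1$.* Take $m\asymp a_1^{-1/(1+\alpha)}$ such that $\gamma_k\le a_1/2$ for $k\ge m$, and let $e_k=|\bar\gamma_k-\gamma_k|$. The entry of $\Sigma_T-\hat\Gamma_{T,a}$ at lag $k$ is always at least $-e_k$. For $|k|\ge m$ it is at least $\gamma_k-2e_k$, since a retained lag has $e_k\ge\gamma_k$.

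Testing with the unit vector whose first $4m$ coordinates equal $(4m)^{-1/2}$ gives, for all $a\ge a_1$,
$$\lambda(\hat\Gamma_{T,a}-\Sigma_T)\ge\sum_{k=m}^{2m}\gamma_k-2\sum_{|k|<4m}e_k.$$
The first sum is of order $m^{-\alpha}\asymp a_1^{\alpha/(1+\alpha)}$. By Theorem 8(a), the second is $O_P(mT^{-1/2})=o_P(m^{-\alpha})$.

*Thresholds $a<a_1$.* Let $F^2=\sum_{T/2\le k\le3T/4}(|\bar\gamma_k|-a_1)_+^2$. The first column of $\hat\Gamma_{T,a}-\Sigma_T$ has norm at least $F-O(T^{-1/2-\alpha})$.

The coefficients in (14) are positive and strictly decreasing, so their generating function has no zeros in the closed unit disc. Hence, given $\mathcal F^{\lfloor T/2\rfloor}$, the vector $(X_t)_{T/2<t\le T}$ is Gaussian, with covariance eigenvalues in a fixed interval $[c,C]$. It follows that $(\bar\gamma_k)_{T/2\le k\le3T/4}$ is conditionally Gaussian. Its conditional variances are at least $cT^{-2}\sum_{t\le T/4}X_t^2$, which exceeds $c/T$ with probability tending to one. Its conditional covariance matrix has norm at most
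$$CT^{-2}\max_x\Big|\sum_{t\le T/2}X_te^{\sqrt{-1}\,tx}\Big|^2=O_P(\log T/T),$$
by the Gaussian tail bound on a grid.

The function $(|x|-a_1)_+^2$ is even and convex. With probability tending to one, the conditional mean of $F^2$ is therefore at least $c\exp(-CTa_1^2)=cT^{-Cc_1^2}$. Since $F$ is 1-Lipschitz, the Gaussian Poincaré inequality bounds its conditional variance by $O_P(\log T/T)$. Choose $c_1$ with $Cc_1^2\le\alpha/(2\alpha+2)$. Then $F\ge cT^{-\alpha/(4\alpha+4)}$ with probability tending to one, which is more than is needed. ∎

The process (14) satisfies (3) for a suitable $K$. By Theorem 3, $\tilde\Sigma_T$ attains on it the faster rate in (1), without knowledge of $\alpha$.

## 6. Moment inequalities

The first lemma is a symmetrization inequality. Its interpolation step is that of Ivanisvili, van Handel and Volberg (2020).

Let $\mathcal W$ be a disjoint union of nonempty finite sets $\mathcal W_1,\dots,\mathcal W_J$, and let $n=|\mathcal W|$. On $\mathbb R^{\mathcal W}$ define the norm
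$$\|z\|_*=\max_{j\le J}j^{-1/2}\big(\operatorname{ave}_{w\in\mathcal W_j}|z_w|^{2j}\big)^{1/(2j)}.$$

**Lemma 6.** *Let $F=(F_w)_{w\in\mathcal W}$ be an integrable function of finitely many independent variables $\varepsilon_i$. Let $\Delta_iF$ be $F$ minus its value with $\varepsilon_i$ replaced by an independent copy $\varepsilon_i'$. Put*
$$\sigma^2=\max_w\sum_i(\Delta_iF_w)^2,\qquad\mu=\max_{w,i}|\Delta_iF_w|.$$
*Then, with an absolute constant $C$,*
$$\mathbb E\|\mathbb E_0F\|_*\le C\,\mathbb E\sigma+C\sqrt J\log(2n)\,\mathbb E\mu.$$

*Proof.* Let $\xi_i$ be independent Bernoulli$(u)$ variables, independent of $(\varepsilon,\varepsilon')$, and put $v=u(1-u)$. Let $F[\xi]$ be $F$ evaluated with $\varepsilon_i'$ in place of $\varepsilon_i$ wherever $\xi_i=1$. Let $\xi^{(i)}$ be $\xi$ with the $i$th coordinate flipped. Since $\mathbb E(\xi_i-u)(2\xi_i-1)=2v$,
$$\frac d{du}\mathbb E_\xi F[\xi]=\frac1{2v}\,\mathbb E_\xi\sum_i(\xi_i-u)\big(F[\xi]-F[\xi^{(i)}]\big).$$
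For fixed $\xi$, exchanging $\varepsilon_i$ and $\varepsilon_i'$ wherever $\xi_i=1$ preserves their joint law. Integration over $u$ and Jensen's inequality give
$$\mathbb E\|\mathbb E_0F\|_*\le\mathbb E\|F(\varepsilon')-F(\varepsilon)\|_*\le\int_0^1\mathbb E\|W\|_*\frac{du}{2v},\qquad W=\sum_i(\xi_i-u)\Delta_iF.$$

Condition on $(\varepsilon,\varepsilon')$. Bernstein's inequality gives $\|W_w\|_{2j}\le C(\sigma\sqrt{vj}+\mu j)$. So the $j$th term in $\|W\|_*$ has $\mathcal L^{2j}$ norm at most $a=C(\sigma\sqrt v+\mu\sqrt J)$. Consequently
$$P_\xi(\|W\|_*>xa)\le\sum_jx^{-2j}\le2x^{-2},\qquad x\ge2,$$
and $\mathbb E_\xi\|W\|_*\le3a$. We also have $\mathbb E_\xi\|W\|_*\le\mathbb E_\xi|W|\le\sigma\sqrt{nv}$. Use the first bound where $v>1/n$ and the second where $v\le1/n$, and integrate. ∎

The second lemma controls the variance term that Lemma 6 produces for quadratic forms. The weights $V_t$ may depend on the process in any way.

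**Lemma 7.** *Assume $p>4$, $\mathbb EX_t=0$ and $\Theta_p\le1$. Let $(\mathcal A_j)$ be a nonrandom admissible family, and let $V_t\ge0$ satisfy $\|V_t\|_{p/2}\le1$. With $\nu=1-4/p$ in (4),*
$$\mathbb E\max_j\max_{A\in\mathcal A_j}\Big(\Lambda_j^{-1}\sum_{t=1}^TV_t(A\mathbf X)_t^2\Big)^{1/2}\le C_p\sqrt T,\tag{15}$$
$$\Big\|\max_j\max_{A\in\mathcal A_j}\max_t|(A\mathbf X)_t|\Big\|_2\le C_pT^{1/p}\sqrt{\log T}.\tag{16}$$
*Suppose in addition that $X$ is linear and $V_t=\sum_{a\ge0}w_a\chi_{t-a}$, where $w_a\ge0$, $\sum w_a\le1$, and the $\chi_t\ge0$ are i.i.d. with $\|\chi_t\|_{p/2}\le1$. Then (15) holds with $\nu=1$.*

*Proof.* Both left sides are seminorms in $\mathbf X$. By the martingale decomposition of Section 2, we may replace $X_s$ by
$$M_s=\big[\mathbb E(X_s|\mathcal F^{s-a})-\mathbb E(X_s|\mathcal F^{s-a-1})\big]/\delta_p(a)$$
for a fixed $a$ with $\delta_p(a)>0$. These are martingale differences for $\mathcal H_s=\mathcal F^{s-a}$, and $\|M_s\|_p\le1$. Put $U_s=M_s^2+\mathbb E(M_s^2|\mathcal H_{s-1})$, so that $\|U_s\|_{p/2}\le2$.

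*Step 1: self-normalization.* Fix $A\in\mathcal A_j$, and let
$$n=2^j,\qquad Y_t=\sum_sA_{ts}M_s,\qquad R_t=\sum_sA_{ts}^2U_s.$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies $\mathbb E(e^{xM_s-x^2U_s/2}|\mathcal H_{s-1})\le1$ for all real $x$. Hence $\mathbb E(e^{xY_t-x^2R_t/2}|\mathcal H_{t-n})\le1$. Integrating $x$ against the standard normal law, we find that
$$Z_t=\Big[\frac{Y_t^2}{2(1+R_t)}-\frac12\log(1+R_t)\Big]_+$$
satisfies
$$\mathbb E(e^{Z_t}|\mathcal H_{t-n})\le2,\qquad Y_t^2\le(1+R_t)\big[2Z_t+\log(1+R_t)\big].\tag{17}$$

Now $R_t\le U^*:=\max_{s\le T}U_s$ and $\|U^*\|_2\le2T^{2/p}$. There are polynomially many pairs $(A,t)$, so $\max_{A,t}Z_t$ has $\mathcal L^2$ norm $O(\log T)$. The same is true of $\log(1+U^*)$. The Cauchy–Schwarz inequality gives (16).

*Step 2: windows.* Fix $q\in(4,p]$ and let $q'=(1-4/q)^{-1}$. Cut $[1,T]$ into $L=\lceil T/n\rceil$ windows $W_l=((l-1)n,ln]\cap[1,T]$, and put
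$$\bar Z_l=\Big(n^{-1}\sum_{t\in W_l}Z_t^{q'}\Big)^{1/q'}.$$
This variable is $\mathcal H_{(l+1)n}$-measurable. By (17) and Jensen's inequality, its $m$th moment given $\mathcal H_{(l-2)n}$ is at most $2\,m!$ for integers $m\ge q'$. Thus $\mathbb E(e^{3c\bar Z_l}|\mathcal H_{(l-2)n})\le e$ for some $c=c(q)>0$.

Split any set $I$ of window indices into residue classes modulo 3. Successive conditioning and Hölder's inequality give $\mathbb E\exp(c\sum_{l\in I}\bar Z_l)\le e^{|I|}$. There are at most $(eL/m)^m$ sets of size $m$, and at most $20^j$ matrices in $\mathcal A_j$. By a union bound, there is a variable $\zeta\ge1$ with $P(\zeta>x)\le Ce^{-cx}$ such that
$$\sum_{l\in I}\bar Z_l\le\zeta\big[|I|\log(eL/|I|)+j\big]\tag{18}$$
for all $j$, all $A\in\mathcal A_j$ and all nonempty $I$.

*Step 3: the weights.* Let $W_l^+$ be the union of $W_l$ and its neighbors, and define
$$G_t=1+V_t^{q/2}+U_t^{q/2},\qquad H=T^{-1}\sum_{t=1}^TG_t,\qquad h_l=\Big(n^{-1}\sum_{t\in W_l^+}G_t\Big)^{4/q}.$$
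Then $H\ge1$ and $\mathbb EH\le C$. The row and column sums of $(A_{ts}^2)$ are at most 1, so Jensen's inequality gives $\sum_{t\in W_l}R_t^{q/2}\le\sum_{s\in W_l^+}U_s^{q/2}$.

Multiply the second inequality in (17) by $V_t$ and sum. For the logarithmic term use $y^2\log y\le Cy^{q/2}$ with $y=\max(V_t,1+R_t)$. For the other term use Hölder's inequality with exponents $q/2,q/2,q'$ in each window. We obtain
$$\sum_tV_tY_t^2\le CTH+Cn\sum_lh_l\bar Z_l.$$

Since $\sum_lh_l^{q/4}\le3LH$, the number $m_y$ of windows with $h_l>y$ is at most $L\min(1,3Hy^{-q/4})$. As $q>4$, it follows that $\int_0^\infty m_y\log(eL/m_y)\,dy\le CLH$. Writing
$$\sum_lh_l\bar Z_l=\int_0^{\max_l h_l}\sum_{l:\,h_l>y}\bar Z_l\,dy$$
and applying (18), we get
$$\sum_tV_tY_t^2\le C\zeta\big(TH+jn\max_lh_l\big).\tag{19}$$
For $q=p$ we have $\max_lh_l\le H(T/n)^{4/p}$. So (19) is at most $C\zeta HT\Lambda_j$, and (15) follows from the Cauchy–Schwarz inequality.

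*Step 4: linear processes.* Choose $q\in(4,p)$ with $r=p/q\le2$, and let $n_0=\lceil T^{1/r}\rceil$. Consider i.i.d. nonnegative variables with bounded $r$th moment. By the inequality of von Bahr and Esseen (1965), a centered average of $n_0$ of them has $r$th absolute moment $O(n_0^{1-r})$. Hence the largest of $\lceil T/n_0\rceil$ consecutive block averages has bounded expectation.

In the linear case the $U_t$ are i.i.d., and $V_t^{q/2}\le\sum_aw_a\chi_{t-a}^{q/2}$. There is therefore a variable $H'\ge1$ with $\mathbb EH'\le C$ such that
$$\sum_{t\in W}G_t\le H'(|W|+n_0)\qquad\text{for every interval }W\subset[1,T].$$
Then $jn\max_lh_l\le H'j(3n+n_0)\le CH'(jn+T)$, and (19) gives (15) with $\nu=1$. ∎

## 7. Maximal inequalities for quadratic forms

**Theorem 8.** *Assume $p>4$, $\mathbb EX_t=0$ and $\Theta_p<\infty$. Write $Q_A=\mathbb E_0(\mathbf X^\top A\mathbf X)$, and let $2^J\le T$.*

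*(a) For $j\le J$, let $\mathcal A_j$ be a nonrandom nonempty set of at most $T$ symmetric matrices, with entries bounded by 1 in modulus and at most two nonzero entries in each row. Then*
$$\mathbb E\max_{j\le J}j^{-1/2}\big(\operatorname{ave}_{A\in\mathcal A_j}|Q_A|^{2j}\big)^{1/(2j)}\le C_p\Theta_p^2\sqrt T.$$

*(b) For every nonrandom admissible family,*
$$\mathbb E\max_{j\le J}\max_{A\in\mathcal A_j}(j\Lambda_j)^{-1/2}|Q_A|\le C_p\Theta_p^2\sqrt T,$$
*where $\nu=1-4/p$ in general and $\nu=1$ for linear processes.*

*Proof.* By scaling we may assume $\Theta_p\le1$. We may also assume that only finitely many innovations are involved: replace $X_t$ by $\mathbb E(X_t|\varepsilon_{t-m},\dots,\varepsilon_t)$ and let $m\to\infty$ at the end.

Let $d_{i,t}=X_t-X_t^{(i)}$, $\mathbf d_i=(d_{i,t})_{1\le t\le T}$ and $D_i=\sum_{t=1}^T|d_{i,t}|$. With $\delta_p(a)=0$ for $a<0$, we have $\|D_i\|_p\le\sum_t\delta_p(t-i)\le1$. Hence
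$$\sum_i\mathbb ED_i^r\le T,\qquad1\le r\le p.\tag{20}$$
Also $\Delta_iQ_A=2\mathbf d_i^\top A\mathbf X-\mathbf d_i^\top A\mathbf d_i$, and the last term is at most $D_i^2$ in modulus.

Put $V_t=\sum_ad_{t-a,t}^2/\delta_p(a)$, the sum being over $a$ with $\delta_p(a)>0$. Then $\|V_t\|_{p/2}\le1$. For a linear process, $V_t$ has the form required in Lemma 7, with $w_a=\delta_p(a)$ and $\chi_t=(\varepsilon_t-\varepsilon_t')^2/\|\varepsilon_0-\varepsilon_0'\|_p^2$.

The Cauchy–Schwarz inequality with weights $\delta_p(t-i)$ gives
$$\sum_i(\Delta_iQ_A)^2\le8\sum_tV_t(A\mathbf X)_t^2+2\sum_iD_i^4.$$
In addition,
$$|\Delta_iQ_A|\le2D_i\max_t|(A\mathbf X)_t|+D_i^2.$$

For (b), apply Lemma 6 to the variables $Q_A/\sqrt{\Lambda_j}$, $A\in\mathcal A_j$. By (15), (16) and (20),
$$\mathbb E\sigma\le C\sqrt T,\qquad\mathbb E\mu\le CT^{2/p}\sqrt{\log T}.\tag{21}$$
Since $p>4$, the resulting bound $C\sqrt T+CT^{2/p}\log^2T$ is $O(\sqrt T)$. A maximum of at most $20^j$ nonnegative numbers is at most $\sqrt{20}$ times their mean of order $2j$, so (b) follows.

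In case (a), we have $\max_t|(A\mathbf X)_t|\le2\max_t|X_t|$ and
$$\sum_tV_t(A\mathbf X)_t^2\le4\Big(\sum_tV_t^2\Big)^{1/2}\Big(\sum_tX_t^4\Big)^{1/2}.$$
Thus (21) holds for the variables $Q_A$ themselves, and Lemma 6 completes the proof. ∎

**Remark 5.** Part (b), with the grid argument of Section 3, also applies to the tapered estimates $\hat\Sigma_{T,B}$ of Xiao and Wu (2012). It gives
$$\mathbb E\lambda(\hat\Sigma_{T,B}-\mathbb E\hat\Sigma_{T,B})\le C_p\Theta_p^2\sqrt{B\log B/T},\qquad2\le B\le T/(\log T)^{p/(p-4)}.$$
So the order of the stochastic term in their Theorem 4 holds without their polynomial decay assumption, and without their conditions linking decay, moments and bandwidth.

## 8. Conclusion

The functional $\Phi_T$ gives the order of the minimax operator norm risk over every monotone class of autocovariances, and one estimator attains it over all of them. Thresholding at a single level cannot do so.

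Three matters are left open. For nonlinear processes, we do not know whether the formula remains exact when the rate is slower than $(\log T)^{-2/(p-4)}$. The estimator uses $p$, $K$ and the confidence level, and a data-driven choice of $\tau$ would be useful in practice. Finally, sample splitting costs a constant factor, and it would be of interest to attain $\Phi_T$ without it.

## References

Bartlett, M. S. (1948). Smoothing periodograms from time-series with continuous spectra. *Nature* **161** 686–687.

Bettache, N., Butucea, C. and Sorba, M. (2021). Fast non-asymptotic testing and support recovery for large sparse Toeplitz covariance matrices. arXiv:2102.06817.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32** 552–576.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* **156** 101–143.

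Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

Collier, O., Comminges, L., Tsybakov, A. B. and Verzelen, N. (2018). Optimal adaptive estimation of linear functionals under sparsity. *Ann. Statist.* **46** 3130–3150.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* **14** 752–779.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

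Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

Ivanisvili, P., van Handel, R. and Volberg, A. (2020). Rademacher type and Enflo type coincide. *Ann. of Math.* **192** 665–678.

Kabanava, M. and Rauhut, H. (2017). Masked Toeplitz covariance estimation. arXiv:1709.09377.

Klockmann, K. and Krivobokova, T. (2024). Efficient nonparametric estimation of Toeplitz covariance matrices. *Biometrika* **111** 843–864.

McMurry, T. L. and Politis, D. N. (2010). Banded and tapered estimates for autocovariance matrices and the linear process bootstrap. *J. Time Series Anal.* **31** 471–482.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.

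Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. *Statist. Sinica* **19** 1755–1768.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* **40** 466–493.
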